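# Exact Conditions for Exponential Stabilization over Noisy Channels with Multiple Input Delays and Linear Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the mean-square exponential stabilization of a stabilizable continuous-time linear plant over parallel scalar channels with unequal delays and multiplicative or additive white noise. Each channel has a budget on its time-averaged signal-to-noise ratio. The controller may be nonlinear and knows the state and the past channel outputs. The receiver is linear, and may be dynamic and time-varying. We obtain a necessary and sufficient condition for arbitrary plant order and arbitrary delays. It is a convex allocation problem that involves the plant only through the real parts $a_j$ of its eigenvalues. For a common delay $h$, it says that the total capacity must exceed $\sum_{a_j>0}(e^{2ha_j}-1)/(2h)$. For multiplicative channels with constant gains the condition remains necessary, and it becomes sufficient when sufficiently many copies of the plant share proportionally larger capacities. The main technique is to eliminate the delayed channels one at a time, in increasing order of delay, by means of the matrix geometric mean.

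## 1 Introduction

Control signals sent over a network arrive late and corrupted by noise, and different routes have different delays and different qualities. A basic question is which plants a given set of routes can stabilize.

Without delay, the answer is expressed by the topological entropy $H(A)$, the sum of the positive real parts of the eigenvalues of the plant. See [3] for additive noise and [5] for fading channels. For several inputs, stabilization is possible exactly when the total capacity exceeds the entropy, provided that capacity can be allocated among the channels [10]. For fixed capacities and time-invariant linear coding, exact majorization conditions are given in [4] and, for discrete-time estimation, in [6]. Time-varying linear schemes that share a channel among the modes are studied in [14].

Less is known when delays are present. The least signal-to-noise ratio (SNR) for time-invariant control over one delayed channel is computed in [3], [11]. For Itô systems with one input delay, Zhang and Xu [15] characterize stabilizability by a modified Riccati equation. Xu and Zhang [13] treat multiple delays with control-dependent noise, motivated by parallel fading channels, and also give conditions of Riccati type. In discrete time, [8], [9] reduce stabilizability with multiple input delays to generalized eigenvalue problems. These results test a given time-invariant interconnection. To our knowledge, no counterpart of the entropy condition has been obtained for unequal delays and arbitrary linear receivers. The obstacle is that transmissions of different durations overlap and act in different directions of the state space. A converse must show that no such interleaving is better than serving the modes separately.

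Starting from the networked model of [13], we solve this problem for scalar channels with time-averaged SNR budgets, linear receivers and fully informed controllers. The contribution has three parts.

1. We give a necessary and sufficient condition for every stabilizable plant and every set of delays (Theorem 2). It is the same for multiplicative and additive noise.
2. We show that, for multiplicative channels with constant gains, the condition is exact for many copies of the plant sharing proportionally larger capacities (Theorem 3).
3. We prove a growth inequality for matrix delay equations (Theorem 1), on which the necessity rests.

The predictor in Section 3 follows [1], [13], [15]. The stabilizing scheme combines the iteration of Schalkwijk and Kailath [12] with time division among modes, as in [14]. The main new step is the matching converse.

Section 2 states the problem. Section 3 reduces it to a matrix delay equation and bounds the solution. Section 4 gives the stabilizability conditions, and Section 5 concludes. The longer proofs are in the appendices.

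**Notation.** $X'$ is the transpose of $X$, and inequalities between symmetric matrices are in the semidefinite order. The eigenvalues of a symmetric matrix are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$, and $X^{[l]}$ is its leading $l\times l$ block. We write $t_+=\max(t,0)$ and $s\wedge t=\min(s,t)$. The $w_i$ are independent standard Brownian motions with respect to a filtration $\mathcal F_t$. For $\nu,h>0$ and $c\ge0$, let

$$
\psi(\nu,c)=\frac{\nu}{2}\log\Big(1+\frac{2c}{\nu}\Big),\qquad \theta_h(y)=\frac{e^{hy}-1}{h},
$$

and set $\psi(0,c)=0$, $\theta_0(y)=y$. The function $\psi$ is concave, positively homogeneous and nondecreasing in each argument. It increases to $c$ as $\nu\to\infty$.

## 2 Problem Formulation

Consider the plant

$$
dx(t)=Ax(t)\,dt+B\,dU(t),\qquad x(0)=x_0, \tag{1}
$$

where $x\in R^n$ and $(A,B)$ is stabilizable. The initial state is $\mathcal F_0$-measurable, and $E[x_0x_0']$ is finite and positive definite. Let $a_1\ge\dots\ge a_n$ be the real parts of the eigenvalues of $A$, counted with algebraic multiplicity.

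There are $r$ scalar channels with delays $0\le h_1\le\dots\le h_r$. An input $u_i$ is admissible if it is $\mathcal F_t$-progressively measurable, vanishes for $t<0$, and satisfies $E\int_0^Tu_i^2dt<\infty$ for all $T$. We consider two models for the outputs:

$$
dv_i(t)=u_i(t-h_i)\big(\mu_i(t)\,dt+dw_i(t)\big),\qquad \pi_i(t)=\mu_i(t)^2, \tag{M}
$$

$$
dv_i(t)=u_i(t-h_i)\,dt+dw_i(t),\qquad \pi_i(t)=E\,u_i(t-h_i)^2. \tag{G}
$$

Here $\pi_i$ is the instantaneous SNR. In (M), the mean gains $\mu_i$ are deterministic, measurable and locally bounded, and are chosen by the designer. In both models, given capacities $C_i>0$ impose the budgets

$$
\limsup_{T\to\infty}\frac1{2T}\int_0^T\pi_i(t)\,dt\le C_i,\qquad i=1,\dots,r. \tag{2}
$$

The plant input is produced from $v=(v_1,\dots,v_r)'$ by a linear receiver of any finite order:

$$
d\zeta=A_\zeta(t)\zeta\,dt+L(t)\,dv,\qquad dU=F(t)\zeta\,dt+D(t)\,dv,\qquad \zeta(0)=0. \tag{3}
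$$

Its coefficients are deterministic, measurable and locally bounded.

*Remark 1.* In model (G), (2) is the usual average power constraint. In model (M), it extends the resource allocation of [10] to allocation over time. With constant gains and a constant memoryless receiver, (M) is the networked system in Remark 1 of [13] with scalar channel inputs. A random gain with mean $\mu_i$ and noise intensity $\sigma_i^2$ then has capacity $C_i=\mu_i^2/(2\sigma_i^2)$.

**Definition 1.** The plant (1) is *exponentially stabilizable over the channels* if there exist a receiver (3), admissible inputs and, in model (M), gains $\mu_i$ such that (2) holds and $\lim_{t\to\infty}e^{\alpha t}E\|x(t)\|^2=0$ for some $\alpha>0$.

*Problem*: Find a necessary and sufficient condition on $A$, $h_i$ and $C_i$ for stabilizability in the sense of Definition 1.

The solution has three steps. Firstly, we bound the terminal second moment from below through a matrix delay equation. Secondly, we bound the growth of its solution uniformly over all receivers. Finally, convex duality turns this bound into an allocation of the channels to the modes, which a periodic controller realizes.

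## 3 Reduction of the original system to a matrix delay equation

### 3.1 Finite-horizon lower bound

**Lemma 1.** *Fix $T>0$, either channel model, a receiver and admissible inputs. There exist integrable matrix functions $M_i\ge0$ on $[0,T]$ such that*

$$
Y(t)=I+\sum_{i=1}^r\int_0^{(t-h_i)_+}M_i(s)\,ds \tag{4}
$$

*satisfies $\operatorname{tr}\big(Y(s)^{-1}M_i(s)\big)\le\pi_i(T-s)$ and*

$$
E\|x(T)\|^2\ge E\big[x_0'e^{A'T}Y(T)^{-1}e^{AT}x_0\big]. \tag{5}
$$

Proof. See Appendix A.

*Remark 2.* An increment $M_i(s)$ is paid for relative to $Y(s)$, but it enters $Y$ only at time $s+h_i$. By (5), stabilization requires $Y(T)$ to outgrow $e^{AT}e^{A'T}$ in every direction.

### 3.2 Growth of the solution

We first treat a discrete version of (4). For weights $\beta_1\ge\dots\ge\beta_n\ge\beta_{n+1}=0$, define

$$
\Psi(X)=\sum_{l=1}^n(\beta_l-\beta_{l+1})\log\det X^{[l]}.
$$

For integers $1\le m_1\le\dots\le m_r$ and prices $p_0,\dots,p_r>0$, define

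$$
g_i(b)=\sup_{y\ge0}\{by-p_i\theta_{m_i}(y)\},\qquad \Gamma_k=\max\{0,g_1,\dots,g_k\}.
$$

**Lemma 2.** *Assume $\beta_n>0$ and $\beta_1<p_0$. Let*

$$
X_0=I,\qquad X_{t+1}=X_t+V_t+\sum_{i=1}^rW_{i,t},\qquad t=0,\dots,K-1, \tag{6}
$$

*where $V_t\ge0$, $W_{i,t}\ge0$, and $W_{i,t}=0$ for $t<m_i-1$. Then*

$$
\Psi(X_K)\le p_0\sum_t\log\det(I+X_t^{-1}V_t)+\sum_{i,t}p_i\operatorname{tr}\big(X_{t+1-m_i}^{-1}W_{i,t}\big)+K\sum_{j=1}^n\Gamma_r(\beta_j). \tag{7}
$$

Proof. See Appendix B.

*Remark 3.* The proof lowers the cost of the delay-free increments $V_t$ until the fastest delayed channel is no longer worth using. It then removes that channel and repeats the step. The order matters, because inequality (B.2) uses $m_i\le m_k$ for $i\le k$.

Passing to continuous time gives the central estimate.

**Theorem 1.** *Let $Y$ satisfy (4) with any integrable $M_i\ge0$. For $p_1,\dots,p_r>0$, put*

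$$
\gamma_p(b)=\max_{1\le i\le r}\ \sup_{y\ge0}\{by-p_i\theta_{h_i}(y)\}\in[0,\infty].
$$

*Then, for all $\beta_1\ge\dots\ge\beta_n\ge0$,*

$$
\sum_{j=1}^n\beta_j\log\lambda_j(Y(T))\le\sum_{i=1}^rp_i\int_0^T\operatorname{tr}(Y^{-1}M_i)\,ds+T\sum_{j=1}^n\gamma_p(\beta_j). \tag{8}
$$

Proof. See Appendix C.

The last term in (8) is a sum of $n$ scalar terms, although the matrices $M_i(s)$ need not commute. This is why the modes can be served separately.

## 4 Solution to the *Problem*

**Theorem 2.** *Let $(A,B)$ be stabilizable. For either model (M) or (G), with budgets (2) and linear receivers (3), the plant is exponentially stabilizable over the channels if and only if there exist $\nu_{ij}\ge0$ and $c_{ij}\ge0$ such that*

$$
\sum_{j=1}^nc_{ij}\le C_i,\qquad i=1,\dots,r, \tag{9}
$$

$$
\sum_{i=1}^rh_i\nu_{ij}\le1,\qquad j=1,\dots,n, \tag{10}
$$

$$
\sum_{i=1}^r\frac{\nu_{ij}}2\log\Big(1+\frac{2c_{ij}}{\nu_{ij}}\Big)>a_j,\qquad j=1,\dots,n. \tag{11}
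$$

*When the condition holds, a linear controller that samples $x-\zeta$ suffices. In model (M), the design can be taken periodic and independent of $x_0$, with $x$, $\zeta$ and all $u_i$ decaying exponentially in mean square.*

Proof. See Appendix D.

*Remark 4.* Mode $j$ sends $\nu_{ij}$ short packets per unit time over channel $i$ and spends capacity $c_{ij}$ on them. Constraint (10) lets each mode keep at most one packet in flight. Thus no overlapping of transmissions, mixing of modes or nonlinear control law enlarges the set of stabilizable plants. If $B$ has full row rank, the receiver can be memoryless and the controller needs to sample only $x$.

The condition has closed forms in two cases.

**Corollary 1.** *In the setting of Theorem 2, suppose all delays equal $h\ge0$. Then the plant is exponentially stabilizable if and only if*

$$
\sum_{i=1}^rC_i>\sum_{a_j>0}\frac{e^{2ha_j}-1}{2h}, \tag{12}
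$$

*where the right side is $H(A)$ when $h=0$.*

Proof. Let $h>0$ and $c_j=\sum_ic_{ij}$. Concavity, homogeneity and (10) give $\sum_i\psi(\nu_{ij},c_{ij})\le\psi(1/h,c_j)$, with equality for $\nu_{ij}=c_{ij}/(hc_j)$ when $c_j>0$. Moreover, $\psi(1/h,c_j)>a_j$ is equivalent to $c_j>(e^{2ha_j}-1)/(2h)$. For $h=0$, use $\sup_\nu\psi(\nu,c)=c$. ∎

**Corollary 2.** *In the setting of Theorem 2, suppose exactly $q\ge1$ of the $a_j$ are positive. Then exponential stabilizability requires*

$$
H(A)<\sup\Big\{\sum_{i=1}^r\psi(\nu_i,C_i):\ \nu_i\ge0,\ \sum_{i=1}^rh_i\nu_i\le q\Big\}. \tag{13}
$$

*If the positive $a_j$ are equal, (13) is also sufficient.*

Proof. Sum (10) and (11) over $j\le q$ and use concavity and homogeneity. Conversely, choose $\nu_i$ for which the sum in (13) exceeds $H(A)$. Reserve a small capacity for any modes with $a_j=0$, and divide the $\nu_i$ and the remaining capacities equally among the $q$ unstable modes. ∎

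The right side of (13) is Shannon's formula for parallel channels, with the total bandwidth–delay product limited by the number of unstable modes. The optimal decay rate also follows from Theorem 2.

**Corollary 3.** *Let $\alpha\ge0$ and let $(A+\frac\alpha2I,B)$ be stabilizable. In the setting of Theorem 2, a mean-square decay exponent greater than $\alpha$ is attainable if and only if (9)–(11) are feasible with $a_j+\alpha/2$ in place of $a_j$.*

Proof. Apply Theorem 2 to $e^{\alpha t/2}x(t)$, absorbing the factor $e^{\alpha t/2}$ into the receiver. ∎

*Remark 5.* For a scalar plant with pole $a>0$ and one additive channel, time-invariant control requires $C>ae^{2ah}$ [3], [11]. Condition (12) is weaker for every $h>0$. At $ah=1$ the two thresholds are about $7.39a$ and $3.19a$, and their ratio is asymptotic to $2ah$ as $ah\to\infty$.

We finally consider multiplicative channels whose gains cannot be scheduled, as in [13].

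**Theorem 3.** *Let $(A,B)$ be stabilizable. Consider the $N$-fold plant $(I_N\otimes A,I_N\otimes B)$ over channels (M) with constant gains $\mu_i^2\equiv2NC_i$ and linear receivers (3). The following are equivalent:*

1. *the $N$-fold plant is exponentially stabilizable for some $N$;*
2. *it is exponentially stabilizable for all sufficiently large $N$;*
3. *conditions (9)–(11) are feasible for $A$ and $C_1,\dots,C_r$.*

Proof. See Appendix E.

*Remark 6.* Taking $N=1$ shows that (9)–(11) are necessary for the system in Remark 1, whatever its input vectors. They are not sufficient for a single plant with constant gains. Indeed, for $n=r=1$ and $A=a>0$, Lemma 1 gives $\dot Y(t)\le2CY(t-h)$ for $t>h$, which forces $C>ae^{2ah}$.

## 5 Conclusions

For scalar channels with time-averaged SNR budgets, linear receivers and fully informed controllers, exponential stabilizability under multiple input delays is equivalent to the convex allocation problem (9)–(11). The necessity follows from a growth inequality for matrix delay equations, proved by removing the delays in increasing order. For a single plant with constant gains the condition is only necessary, and nonlinear receivers are not covered.

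## Appendix A. Proof of Lemma 1

In both models we can write $dv_i=\bar v_i\,dt+\sigma_i\,dw_i$. The drift $\bar v_i(t)$ vanishes for $t<h_i$ and is $\mathcal F_{t-h_i}$-measurable afterwards, and

$$
E\bar v_i(t)^2=\pi_i(t)\,E\sigma_i(t)^2. \tag{A.1}
$$

Variation of constants in (1) and (3) gives bounded deterministic vectors $G_i(s)$, depending on $T$, such that

$$
x(T)=e^{AT}x_0+\sum_i\int_0^TG_i(s)\,dv_i(s).
$$

Define $Y$ by (4) together with

$$
P(s)=Y(T-s)^{-1},\qquad \omega_i(s)=G_i(s)'P(s)G_i(s),\qquad M_i(T-s)=\pi_i(s)\frac{G_i(s)G_i(s)'}{\omega_i(s)}.
$$

Quotients by $\omega_i$ are taken to be zero where $G_i=0$. The map $Y\mapsto GG'/(G'Y^{-1}G)$ takes values between $0$ and $Y$. It is Lipschitz on bounded subsets of $\{Y\ge I\}$, uniformly in $G$. Since $\pi_i$ is integrable, Picard iteration and Gronwall's inequality give a solution on $[0,T]$. The trace bound in the lemma is immediate.

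Introduce the adapted predictor

$$
z(t)=e^{AT}x_0+\sum_i\int_0^{(t+h_i)\wedge T}G_i\bar v_i\,ds+\sum_i\int_0^tG_i\sigma_i\,dw_i .
$$

Then $z(0)=e^{AT}x_0$ and $z(T)=x(T)$. Also $P(T)=I$ and

$$
\dot P(t)=\sum_{i:\,t+h_i<T}P(t)M_i(T-t-h_i)P(t).
$$

Put $\eta_i(s)=G_i(s)'P(s-h_i)z(s-h_i)$. Itô's formula gives

$$
E\|x(T)\|^2-E[z(0)'P(0)z(0)]
=\sum_i\int_{h_i\wedge T}^TE\Big[\frac{\pi_i\eta_i^2}{\omega_i}+2\eta_i\bar v_i\Big]ds+\sum_i\int_0^T\omega_iE\sigma_i^2\,ds .
$$

The stochastic integrals have mean zero, because $E\sup_t\|z(t)\|^2$ and $E\int_0^T\sigma_i^2dt$ are finite. By (A.1),

$$
2|E\eta_i\bar v_i|\le2\big(\pi_i\,E\eta_i^2\,E\sigma_i^2\big)^{1/2}\le\frac{\pi_iE\eta_i^2}{\omega_i}+\omega_iE\sigma_i^2 .
$$

Hence the right side of the preceding identity is nonnegative, which proves (5). ∎

## Appendix B. Proof of Lemma 2

For $X,Q>0$ and $0\le s\le1$, the weighted geometric mean is

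$$
X\#_sQ=X^{1/2}(X^{-1/2}QX^{-1/2})^sX^{1/2}.
$$

It is nondecreasing in each of $X$ and $Q$, it commutes with invertible congruences, and it equals $X^{1-s}Q^s$ when $X$ and $Q$ commute [7].

*Step 1. Costs for the delay-free increments.* For $k=0,\dots,r$, let $b_k=\min\{p_0,\dots,p_k\}$ and

$$
\varphi_k(y)=\max_{b_k\le b\le p_0}\{by-\Gamma_k(b)\},\qquad y\in R.
$$

We have $g_i(b)=0$ for $b\le p_i$. For $b>p_i$, put $y_i=m_i^{-1}\log(b/p_i)$. Then

$$
g_i'(b)=y_i,\qquad g_i(b)=b\int_0^{y_i}(1-e^{-m_is})\,ds. \tag{B.1}
$$

Thus $\Gamma_k$ vanishes on $[0,b_k]$ and is strictly convex on $[b_k,p_0]$. The maximizer defining $\varphi_k(y)$ is therefore unique. It follows that $\varphi_k$ is continuously differentiable and that $\varphi_k'(y)$ equals this maximizer.

For $y\ge0$, the maximum may equally be taken over $[0,p_0]$. Hence, for $y\ge0$ and $0\le b\le p_0$,

$$
\varphi_0(y)=p_0y,\qquad \varphi_k(y)\le\varphi_{k-1}(y),\qquad by-\varphi_k(y)\le\Gamma_k(b).
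$$

We claim that

$$
0<\varphi_k'(y)\le p_ke^{m_ky},\qquad y\ge0,\ k\ge1. \tag{B.2}
$$

Let $b=\varphi_k'(y)\ge b_k>0$. We may assume $b>p_k$. By optimality of $b$, the number $y$ is at least the left derivative of $\Gamma_k$ at $b$. That derivative equals $y_i$ for some $1\le i\le k$ with $g_i(b)\ge g_k(b)>0$. Since $m_i\le m_k$, the integral in (B.1) shows that $y_i\ge y_k$. Thus $y\ge y_k$, which is (B.2).

*Step 2. A sequence of maximization problems.* For $X>0$ and $V\ge0$, write the eigenvalues of $X^{-1}(X+V)$ as $e^{y_1}\ge\dots\ge e^{y_n}\ge1$, and put

$$
\Phi_k(X,V)=\sum_j\varphi_k(y_j).
$$

Fix $\varepsilon>0$. Along (6), let $\kappa_{i,t}=\operatorname{tr}(X_{t+1-m_i}^{-1}W_{i,t})$ and

$$
J_k=\Psi(X_K)-\sum_t\Phi_k(X_t,V_t)-(1+\varepsilon)\sum_{i,t}p_i\kappa_{i,t}.
$$

Let $S_k$ be the supremum of $J_k$ over the sequences allowed in the lemma that have $W_{i,t}=0$ for all $i\le k$. We shall prove

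$$
S_0\le S_1\le\dots\le S_r\le K\sum_j\Gamma_r(\beta_j). \tag{B.3}
$$

Letting $\varepsilon\to0$ then gives (7).

For the last inequality in (B.3), all $W_{i,t}$ vanish, so $X_{t+1}=X_t+V_t$. Let $y_{t,j}$ be the numbers $y_j$ of the pair $(X_t,V_t)$. The min–max principle gives

$$
\log\det X_{t+1}^{[l]}-\log\det X_t^{[l]}\le y_{t,1}+\dots+y_{t,l}.
$$

Hence $J_r\le\sum_{t,j}[\beta_jy_{t,j}-\varphi_r(y_{t,j})]\le K\sum_j\Gamma_r(\beta_j)$.

Now fix $k\ge1$. Since $J_{k-1}\le J_k$, the inequality $S_{k-1}\le S_k$ follows once we prove the following statement: *subject to $W_{i,t}=0$ for $i<k$, the function $J_k$ has a maximizer, and every maximizer has $W_{k,t}=0$ for all $t$.*

*Step 3. Existence of a maximizer.* Since $W_{i,t}\le\kappa_{i,t}X_{t+1-m_i}\le\kappa_{i,t}X_t$, we have

$$
X_{t+1}\le\Big(1+\sum_i\kappa_{i,t}\Big)(X_t+V_t).
$$

Also $\Psi(X)\le\beta_1\log\det X$ for $X\ge I$, and $\varphi_k(y)\ge p_0y-\Gamma_k(p_0)$. Therefore

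$$
J_k\le Kn\Gamma_k(p_0)-(p_0-\beta_1)\sum_{t,j}y_{t,j}+\sum_t\Big[n\beta_1\log\Big(1+\sum_i\kappa_{i,t}\Big)-\sum_ip_i\kappa_{i,t}\Big].
$$

On a superlevel set of $J_k$, all $y_{t,j}$ and $\kappa_{i,t}$ are thus bounded. By induction on $t$, so are $X_t$, $V_t$ and $W_{i,t}$. As $J_k$ is continuous, a maximizer exists. We work at a maximizer from now on and write $m=m_k$.

*Step 4. First-order conditions.* Regard $X_0,\dots,X_K$ as independent arguments in the formula for $J_k$, and define

$$
Z_t=\sum_{s=t+1}^K\frac{\partial J_k}{\partial X_s},\qquad t=-1,\dots,K-1.
$$

By (6), the total gradients of $J_k$ with respect to $V_t$ and $W_{k,t}$ are

$$
Z_t-\partial_V\Phi_k(X_t,V_t)\qquad\text{and}\qquad Z_t-(1+\varepsilon)p_kX_{t+1-m}^{-1}. \tag{B.4}
$$

At a maximum over the semidefinite cone, each gradient is negative semidefinite, and its product with the corresponding variable is zero. The $\kappa_{i,t}$ are nonincreasing in their $X$ arguments, so

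$$
Z_{K-1}=\nabla\Psi(X_K)\ge\beta_nX_K^{-1}>0,\qquad Z_{t-1}\ge Z_t-\partial_X\Phi_k(X_t,V_t). \tag{B.5}
$$

Fix $t\ge0$. The function $\Phi_k$ is invariant under simultaneous congruence of its arguments. We may therefore compute in coordinates where $X_t=I$ and $X_t+V_t=e^\Lambda$, with $\Lambda\ge0$ diagonal. There,

$$
\partial_V\Phi_k=\varphi_k'(\Lambda)e^{-\Lambda},\qquad -\partial_X\Phi_k=\varphi_k'(\Lambda)(I-e^{-\Lambda})\ge0.
$$

Since $t$ is arbitrary, (B.5) shows that every $Z_t$ is positive definite.

The conditions for $V_t$ say that $\Delta=\varphi_k'(\Lambda)e^{-\Lambda}-Z_t$ satisfies $\Delta\ge0$ and $\Delta(e^\Lambda-I)=0$. Thus $\Delta\Lambda=\Lambda\Delta=0$, and $Z_t$ commutes with $\Lambda$. By (B.5) and (B.2),

$$
Z_{t-1}\ge Z_t+(Z_t+\Delta)(e^\Lambda-I)=Z_te^\Lambda,\qquad Z_t\le p_ke^{(m-1)\Lambda}.
$$

Put $Q_t=p_kZ_t^{-1}$. Under a change of coordinates, $Q_t$ transforms in the same way as $X_t$. In the present coordinates $Q_t$ commutes with $\Lambda$, and

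$$
Q_{t-1}\le Q_te^{-\Lambda},\qquad Q_te^{(m-1)\Lambda}\ge I,\qquad X_{t+1}\ge e^\Lambda. \tag{B.6}
$$

*Step 5. Elimination of channel $k$.* For $l=1,\dots,m$, (B.6) gives

$$
X_t\#_{\frac{l-1}m}Q_{t-1}\le(Q_te^{-\Lambda})^{\frac{l-1}m}\le e^{(1-\frac lm)\Lambda}Q_t^{\frac lm}\le X_{t+1}\#_{\frac lm}Q_t. \tag{B.7}
$$

The middle inequality holds because its two sides commute and their ratio is $(Q_te^{(m-1)\Lambda})^{1/m}\ge I$. The inequality between the outer terms is invariant under congruence. It therefore holds in the original coordinates, for every $t$ and $l$.

Let $0\le s\le K-m$, and apply (B.7) with $t=s+l-1$ for $l=1,\dots,m$. This yields

$$
X_s=X_s\#_0Q_{s-1}\le X_{s+1}\#_{\frac1m}Q_s\le\dots\le X_{s+m}\#_1Q_{s+m-1}=Q_{s+m-1}.
$$

Equivalently, $Z_t\le p_kX_{t+1-m}^{-1}$ for all $t\ge m-1$. The second gradient in (B.4) is then negative definite, so $W_{k,t}=0$. This proves (B.3). ∎

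## Appendix C. Proof of Theorem 1

Choose an orthonormal basis in which $Y(T)$ is diagonal with nonincreasing entries. The left side of (8) is then $\Psi(Y(T))$.

Let $p_0$ be the least price among the channels with zero delay, and let $M_0$ be the sum of their $M_i$. If there is no such channel, take $p_0=\beta_1+1$ and $M_0=0$. Set $h_0=0$ and renumber the remaining channels from $1$. If $\beta_1>p_0$, the right side of (8) is infinite. Otherwise, by continuity of $\gamma_p$ on $[0,p_0]$, we may assume $\beta_n>0$ and $\beta_1<p_0$.

For $t\in R$ and $i\ge0$, put $R_i(t)=\int_0^{((t\wedge T)-h_i)_+}M_i\,ds$, and extend $Y$ by $Y=I+\sum_{i\ge0}R_i$. Let $\delta=T/(K-1)$ and $m_i=\lfloor h_i/\delta\rfloor-1$ for $i\ge1$. For large $K$, all $m_i\ge1$. Define

$$
X_t=I+R_0((t-1)\delta)+\sum_{i\ge1}R_i(t\delta),
$$

$$
V_t=R_0(t\delta)-R_0((t-1)\delta),\qquad W_{i,t}=R_i((t+1)\delta)-R_i(t\delta).
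$$

These matrices satisfy (6), with $X_K=Y(T)$ and $X_t\ge Y((t-1)\delta)$.

The matrix $W_{i,t}$ is an integral of $M_i(s)$ over times $s\le(t+1)\delta-h_i\le(t-m_i)\delta$. It therefore vanishes for $t\le m_i$. For larger $t$, we have $Y(s)\le X_{t+1-m_i}$ at those times. Hence

$$
\sum_t\operatorname{tr}\big(X_{t+1-m_i}^{-1}W_{i,t}\big)\le\int_0^T\operatorname{tr}(Y^{-1}M_i)\,ds .
$$

For $s\in[(t-1)\delta,t\delta]$, we have $Y(s)\le X_t+R_0(s)-R_0((t-1)\delta)$. Integrating the derivative of the log-determinant of this upper bound gives

$$
\sum_t\log\det(I+X_t^{-1}V_t)\le\int_0^T\operatorname{tr}(Y^{-1}M_0)\,ds .
$$

Finally, rescaling $y$ shows that $g_i\le(h_i/m_i)\gamma_p$, and $Kh_i/m_i\to T$. Apply Lemma 2 and let $K\to\infty$. ∎

## Appendix D. Proof of Theorem 2

*Necessity.* Suppose that $e^{\alpha t}E\|x(t)\|^2\to0$. Since $E[x_0x_0']>0$, (5) implies $\operatorname{tr}(e^{A'T}Y(T)^{-1}e^{AT})\le e^{-\alpha T}$ for all large $T$. Hence $Y(T)\ge e^{\alpha T}e^{AT}e^{A'T}$.

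By Weyl's inequality, the product of the $l$ largest singular values of a matrix is at least the product of the $l$ largest moduli of its eigenvalues [2]. With $\bar a_j=a_j+\alpha/2$, it follows that

$$
\sum_{j\le l}\log\lambda_j(Y(T))\ge2T\sum_{j\le l}\bar a_j,\qquad l=1,\dots,n.
$$

Combine this with (8) and the trace bound of Lemma 1. Divide by $2T$, let $T\to\infty$ and use (2). We obtain

$$
\sum_j\beta_j\bar a_j\le\sum_ip_iC_i+\frac12\sum_j\gamma_p(\beta_j) \tag{D.1}
$$

for all positive $p_i$ and all nonincreasing $\beta\ge0$. By the rearrangement inequality, (D.1) holds for every $\beta\ge0$.

Let $\mathcal R$ be the set of $d\in R^n$ such that $d_j\le\sum_i\psi(\nu_{ij},c_{ij})$ for all $j$, for some allocation satisfying (9) and (10). This set is convex and closed under decreasing coordinates. Suppose $\bar a$ is not in its closure. Then there is $\beta\ge0$ with

$$
\beta'\bar a>\sigma:=\sup_{d\in\mathcal R}\beta'd.
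$$

The value $\sigma$ is finite because $\psi(\nu,c)\le c$, and $c=0$ satisfies (9) strictly. Lagrange duality therefore gives $p\ge0$ with

$$
\sigma=\sum_ip_iC_i+\sum_j\ \sup_{\nu,c\ge0,\ \sum_ih_i\nu_i\le1}\ \sum_i\big[\beta_j\psi(\nu_i,c_i)-p_ic_i\big].
$$

In the inner supremum, use one channel $i$ with $c_i=\theta_{h_i}(y)/2$. Take $\nu_i=1/h_i$ if $h_i>0$, and let $\nu_i\to\infty$ otherwise. Then $\psi(\nu_i,c_i)$ equals or tends to $y/2$. Thus

$$
\sigma\ge\sum_ip_iC_i+\frac12\sum_j\gamma_p(\beta_j),
$$

where $\gamma_p$ is defined by the same formula for $p\ge0$. Since $\gamma_p$ is nonincreasing in $p$, (D.1) with prices $p_i+\varepsilon$ gives $\beta'\bar a\le\sigma+\varepsilon\sum_iC_i$ for every $\varepsilon>0$. This is a contradiction.

Hence $\bar a$ lies in the closure of $\mathcal R$. As $\bar a_j>a_j$ for all $j$, conditions (9)–(11) are feasible.

*Sufficiency for model (M).* Multiply all $\nu_{ij}$ and $c_{ij}$ by a factor slightly below one, so that (10) is strict and (11) still holds. Discard the pairs with $\nu_{ij}c_{ij}=0$. For the others, put $\rho_{ij}=2c_{ij}/\nu_{ij}$ and $K_{ij}=\lfloor\nu_{ij}T\rfloor$, where the period $T$ is chosen below.

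Choose $F$ with $A+BF$ Hurwitz, and use the receiver

$$
d\zeta=(A+BF)\zeta\,dt-\sum_i\ell_i(t)\,dv_i,\qquad dU=F\zeta\,dt .
$$

Then $\tilde x=x-\zeta$ satisfies

$$
d\tilde x=A\tilde x\,dt+\sum_i\ell_i(t)\,dv_i,\qquad \dot x=(A+BF)x-BF\tilde x. \tag{D.2}
$$

It is enough to make $\tilde x$ decay exponentially. If $B$ has full row rank, a memoryless receiver gives the first equation in (D.2) for $x$ itself.

Take a real Jordan basis $s_1,\dots,s_n$ of $A$, ordered so that $\|e^{At}s_j\|\le\kappa_1(1+t)^ne^{a_jt}$ for $t\ge0$. On $[0,T]$, write

$$
\tilde x(t)=e^{At}\sum_j\xi_j(t)s_j.
$$

Mode $j$ will send $K_{ij}$ packets over channel $i$. Since $\sum_ih_iK_{ij}<T$, its packets can be given arrival times $\tau$ for which the intervals $[\tau-h_i,\tau]$ are disjoint and lie in $(0,T)$. After a small perturbation, the arrival times of all packets of all modes are distinct. Choose $\varepsilon>0$ so small that:

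- for each mode, the intervals $[\tau-h_i,\tau+\varepsilon]$ are disjoint and lie in $(0,T)$;
- all arrival windows $[\tau,\tau+\varepsilon]$ are disjoint.

On the window of a packet of mode $j$ on channel $i$, set

$$
\mu_i(t)=\mu:=\sqrt{\rho_{ij}/\varepsilon},\qquad \ell_i(t)=e^{At}s_j,\qquad u_i(t-h_i)=\bar u:=-\frac{\mu\,\xi_j(\tau-h_i)}{1+\rho_{ij}}. \tag{D.3}
$$

Outside the windows of channel $i$, set these three quantities to zero. The input is adapted. The coordinate $\xi_j$ is constant on $[\tau-h_i,\tau]$, and the packet changes no other coordinate. With $\Delta w=w_i(\tau+\varepsilon)-w_i(\tau)$, we obtain

$$
\xi_j(\tau+\varepsilon)=\frac{1-\mu\Delta w}{1+\rho_{ij}}\,\xi_j(\tau),\qquad E\xi_j(\tau+\varepsilon)^2=\frac{E\xi_j(\tau)^2}{1+\rho_{ij}}. \tag{D.4}
$$

Let $\eta=\min_j\{\sum_i\psi(\nu_{ij},c_{ij})-a_j\}>0$. Multiplying (D.4) over the packets gives

$$
E\|\tilde x(T)\|^2\le\kappa_2(1+T)^{2n}e^{-2\eta T}E\|\tilde x(0)\|^2,
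$$

where $\kappa_2$ does not depend on $T$. Fix $T$ so that the factor on the right is at most $1/2$, and repeat the design periodically.

Within each period, the second moments of $\tilde x$ and $u_i$ are bounded by a fixed multiple of $E\|\tilde x\|^2$ at the start of the period. They therefore decay exponentially. By (D.2), so do those of $x$ and $\zeta$. The budgets hold because

$$
\frac1{2T}\int_0^T\mu_i^2\,dt=\frac1{2T}\sum_jK_{ij}\rho_{ij}\le\sum_jc_{ij}\le C_i. \tag{D.5}
$$

*Sufficiency for model (G).* Use the same schedule. For each packet, compute $\mu$ and $\bar u$ from (D.3), and let $\chi=(E\bar u^2)^{1/2}$. These deterministic numbers are defined recursively in the order of the arrival times. If $\chi=0$, send nothing and set $\ell_i=0$. Otherwise, send $\mu\bar u/\chi$ and set $\ell_i(t)=\chi e^{At}s_j$. The power during the window is $\mu^2$, and

$$
\xi_j(\tau+\varepsilon)=\frac{\xi_j(\tau)}{1+\rho_{ij}}+\chi\Delta w .
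$$

This has the same second moment as in (D.4). The decay of $x$ and the budgets follow as before. ∎

## Appendix E. Proof of Theorem 3

Statement 2 implies statement 1. If statement 1 holds, Theorem 2 gives an allocation for the $Nn$ modes with capacities $NC_i$. Average it over the $N$ copies of each mode. By concavity of $\psi$, the averages satisfy (9)–(11), which is statement 3.

Assume statement 3, and take $T$, $\varepsilon$ and the schedule from Appendix D. Let $N\ge2T/\varepsilon$ and $\delta=T/N$. Copy $k=0,\dots,N-1$ starts this periodic schedule at time $k\delta$. Call the resulting arrival times nominal. Each packet of the original period has at most one nominal arrival in each slot $[l\delta,(l+1)\delta)$, counting all copies and all periods.

At the constant gain $\mu_i^2=2NC_i$, a packet with SNR $\rho_{ij}$ needs a window of length $\rho_{ij}/(2NC_i)$. By (D.5), the packets of channel $i$ with nominal arrival in one slot need a total time of at most

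$$
\sum_j\frac{K_{ij}\rho_{ij}}{2NC_i}\le\delta .
$$

Let them arrive one after another during the next slot. Use (D.3) with the constant gain, the actual windows and the clock of the copy concerned. Set $u_i=0$ when the channel is idle.

The windows on each channel do not overlap. A packet with nominal arrival $\tau$ is received within $[\tau,\tau+2\delta]\subseteq[\tau,\tau+\varepsilon]$, so each mode of each copy still has at most one packet in flight. Therefore (D.4) holds for every packet, and every copy decays exponentially in mean square. This proves statement 2. ∎
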